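# Approachability and the Folk Theorem with Private Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinitely repeated finite games with public monitoring in which each player knows only his own discount factor, which can be any number in $[\delta^*,1)$. We assume an individual full rank condition that is satisfied, in particular, by perfect monitoring. Every interior point of the Fudenberg–Levine set of limit equilibrium payoffs is then, for $\delta^*$ close to 1, the exact payoff of an ex post equilibrium at every profile of discount factors. Neither cheap talk nor public randomization is used. Hence the mixed-minmax Folk Theorem and Hörner and Lovo's (2009) belief-free payoffs survive private discounting, at interior payoffs. Two standard tools do not. At almost every profile of discount factors, an ex post equilibrium in finite automata gives each player at least his myopic-indifference minmax payoff, and an ex post equilibrium of the prisoner's dilemma that is belief-free in private histories prescribes only defection.

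*Journal of Economic Literature* Classification Numbers: C72; C73; D82

Keywords: Approachability; Repeated Games; Folk Theorem; Private Discount Factors.

## 1 Introduction

The Folk Theorems of Fudenberg and Maskin (1986, 1991) and Fudenberg, Levine, and Maskin (1994) first fix the discount factor and then construct an equilibrium. Carmona and Sabourian (2021) proceed in the same order when they use a discounted version of Blackwell's (1956) approachability theorem to obtain a Folk Theorem in finite automata and the punishments of Hörner and Lovo (2009). In all these constructions, a player needs to know how patient his opponents are.

This knowledge matters whenever a player must randomize between actions with different stage payoffs. His opponents have to compensate him exactly, and the right compensation depends on his discount factor. Cavounidis, Ghosh, Hörner, Solan, and Takahashi (2025) show what is lost if strategies cannot depend on discount factors at all. With perfect monitoring, players randomize only when they are myopically indifferent, so the minmax Folk Theorem fails. With generic payoffs and public monitoring, and no public randomization, only pure action profiles and stage-game equilibria are ever played.

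A player does, however, know his own discount factor. In this paper we show that this is enough. Under an individual full rank condition, each interior point of Fudenberg and Levine's (1994) limit set is the payoff of a strategy profile with the following properties. Player $i$'s strategy depends on $\delta_i$ but not on $\delta_{-i}$. The profile is a perfect public equilibrium for every $(\delta_1,\dots,\delta_n)\in[\delta^*,1)^n$. Its payoff is exactly the given point for all these discount factors. No assumption on beliefs is needed, and the players may also have private information about a finite payoff-relevant state.

The proof has two main ingredients. We promise each player a continuation payoff that is a convex function of his unknown interest rate. First, we apply Blackwell's strategy to these promises, with a moving target. This keeps their level and slope bounded and keeps them convex, but it makes curvature accumulate. Second, we remove curvature by letting a player choose between two actions. A convex promise is the value of a choice between two lotteries over flatter convex promises, even if the choice is observed with noise. The players thus never stop answering questions about their patience, and every type answers truthfully after every history.

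Sections B and C show that two familiar classes of strategies cannot do the same job. Finite automata are subject to myopic indifference at almost all discount factors, even when each type has his own automaton. So Carmona and Sabourian's (2021) Theorem 4 does not extend to private discounting. The belief-free equilibria of Piccione (2002), Ely and Välimäki (2002) and Ely, Hörner, and Olszewski (2005) fare worse. In the prisoner's dilemma they reduce, almost everywhere, to permanent defection, however short the interval of possible discount factors.

The closest work is Cavounidis et al. (2025).[1] Maor and Solan (2015) characterize the beliefs about private discount factors under which grim trigger sustains cooperation. Gossner (2020) obtains robust partial descriptions of equilibria, whose completion may depend on the details of the game. Lehrer and Pauzner (1999), Chen and Takahashi (2012) and Sugaya (2015) study discount factors that are unequal but commonly known. Our argument builds on the self-generation method of Abreu, Pearce, and Stacchetti (1990) and Fudenberg and Levine (1994). Promises indexed by types appear in Fernandes and Phelan (2000), and repeated announcements of finitely many types in Hörner and Lovo (2009). Our questions resemble those in Horstein's (1963) coding scheme, with the curvature of the promise in the place of a posterior belief.

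[1] Their footnote 5 mentions a separate note, available on request, on players who know only their own discount factor. We have not seen that note and cannot compare our results with it.

## 2 Private discounting

The set of players is $N=\{1,\dots,n\}$. In each period $t=0,1,\dots$, player $i$ chooses an action from a finite set $A_i$ with at least two elements. Let $A=\prod_iA_i$. When $a\in A$ is played, a public signal is drawn from a finite set $Y$ according to $m(\cdot|a)$. Monitoring is *perfect* if the signal is $a$ itself. Players may randomize, and they observe only the signals and their own actions.

To cover incomplete information about payoffs, we let $\Omega$ be a finite set of states. The state $\omega$ is fixed throughout and does not affect $m$. Player $i$ is told $\theta_i(\omega)$, and his stage payoff is $u_i^\omega(a)$. When $\Omega$ is a singleton we say that *stage payoffs are known* and drop $\omega$. Let $K=N\times\Omega$ and give $\mathbb R^K$ the Euclidean norm. Both $u$ and $m$ are extended to mixed actions as usual.

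A *public strategy* maps finite sequences of signals into mixed actions. Given $\omega$ and $\delta=(\delta_1,\dots,\delta_n)$, player $i$'s payoff is the expectation of $(1-\delta_i)\sum_{t\ge0}\delta_i^tu_i^\omega(a_t)$. A profile of public strategies is a *perfect public equilibrium* (PPE) if its continuation after every finite sequence of signals is a Nash equilibrium. With perfect monitoring, this is subgame perfection.

**Definition 1 (Ex post equilibrium)** *Let $I\subseteq(0,1)$ be a nondegenerate interval. For each $i$, $\theta_i$ and $\delta_i\in I$, let $\sigma_i(\theta_i,\delta_i)$ be a public strategy whose action at each history is Borel measurable in $\delta_i$. Then $\sigma$ is an* ex post equilibrium on $I$ *if, for every $\omega\in\Omega$ and $\delta\in I^n$, the profile $(\sigma_i(\theta_i(\omega),\delta_i))_{i\in N}$ is a PPE given $\omega$ and $\delta$.*

In an ex post equilibrium, each player's behavior is optimal after every history, whatever he believes about the others' types.

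**Definition 2 (Attainability)** *A vector $v\in\mathbb R^K$ is* attainable above $\delta^*$ *if there is an ex post equilibrium on $[\delta^*,1)$ in which player $i$'s payoff is $v_i^\omega$ for every $i$, $\omega$ and $\delta\in[\delta^*,1)^n$. It is* attainable *if this holds for some $\delta^*\in(0,1)$.*

Note that the ratios $(1-\delta_i)/(1-\delta_j)$ are unrestricted.

We next recall the benchmark for a common, known discount factor. Let $\alpha$ specify a mixed action $\alpha_i(\theta_i)$ for each $i$ and $\theta_i$, and write $\alpha_i^\omega=\alpha_i(\theta_i(\omega))$. Given $x:Y\to\mathbb R^K$, the pair $(\alpha,x)$ *delivers* $v$ if, for all $i$, $\omega$ and $a_i$,

$$u_i^\omega(a_i,\alpha_{-i}^\omega)+\sum_ym(y|a_i,\alpha_{-i}^\omega)\,x_i^\omega(y)\le v_i^\omega,\tag{1}$$

with equality when $\alpha_i^\omega(a_i)>0$. For each unit vector $\lambda\in\mathbb R^K$, let

$$k(\lambda)=\sup\{\lambda\cdot v:\text{ some }(\alpha,x)\text{ delivers }v\text{ and has }\lambda\cdot x(y)\le0\text{ for all }y\},$$

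and let $Q=\{v:\lambda\cdot v\le k(\lambda)\text{ for all }\lambda\}$. This closed convex set was introduced by Fudenberg and Levine (1994) and extended to privately informed players by Fudenberg and Yamamoto (2011). When it has nonempty interior, it is the limit of the equilibrium payoff sets as a common, known discount factor tends to 1.

A profile $a\in A$ has *individual full rank* if, for each player $j$, the vectors $m(\cdot|a_j',a_{-j})$, $a_j'\in A_j$, are linearly independent.

**Definition 3 (Rank condition)** *The* rank condition *holds if, for each player $i$, there are two distinct pure profiles that differ only in player $i$'s action and both have individual full rank.*

The condition holds under perfect monitoring, and for generic $m$ whenever $|Y|\ge\max_i|A_i|$. It does not require that deviations by different players be distinguishable. The following is our main result.

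**Theorem 1** *Suppose that the rank condition holds. For every compact set $V\subseteq\operatorname{int}Q$, there exists $\delta^*\in(0,1)$ such that every $v\in V$ is attainable above $\delta^*$. Conversely, every attainable vector belongs to $Q$.*

Thus, if the rank condition holds and $Q$ has nonempty interior, $Q$ is the closure of the set of attainable vectors. The theorem concerns payoffs that do not vary with $\delta$. It does not describe the additional gains from trade between players of unequal patience.

The key to the proof is the next lemma. For a finite family $w=(w^\omega)$ of convex, continuously differentiable functions on $[0,\eta]$, define its *curvature* by

$$\kappa(w)=\sum_\omega\big((w^\omega)'(\eta)-(w^\omega)'(0)\big).$$

**Lemma 1** *Let $w$ be such a family. Let $p_0,p_1\in(0,1]$ satisfy $p_0+p_1>1$, and let $0<p\le\min\{p_0,p_1\}$. There exist $\tau\in[0,\eta]$ and two families $w_0,w_1$ of convex, continuously differentiable functions such that, for all $\omega$, $s\in[0,\eta]$ and $b\in\{0,1\}$:*

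1. *$p_bw_b^\omega(s)+(1-p_b)w_{1-b}^\omega(s)\le w^\omega(s)$, with equality if $b=1_{\{s>\tau\}}$.*
2. *$\kappa(w_b)=\kappa(w)/(p_0+p_1)$.*
3. *$|w_b^\omega(s)-w^\omega(s)|\le\eta\kappa(w)/p$ and $|(w_b^\omega)'(s)-(w^\omega)'(s)|\le\kappa(w)/p$.*

To interpret the lemma, suppose that a player of type $s$ is asked whether $s>\tau$. His answer $b$ is recorded correctly with probability $p_b$, and he receives the promise $w_0$ or $w_1$ indexed by the record. Then truthful answering is optimal and is worth exactly $w$ to every type. Yet curvature falls by a fixed factor, even when the record is wrong.

We now give two consequences of Theorem 1. When stage payoffs are known, let $\underline v_i=\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i})$, where the minimum is over independent mixed actions. Let $\mathcal U=\{v\in\operatorname{co}u(A):v_i\ge\underline v_i\text{ for all }i\}$. A mixed profile $\alpha$ has *pairwise full rank* for $i\ne j$ if the vectors $m(\cdot|a_i,\alpha_{-i})$ and $m(\cdot|a_j,\alpha_{-j})$ together span a space of dimension $|A_i|+|A_j|-1$.

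**Corollary 1 (Folk Theorem)** *Suppose that stage payoffs are known, that every pure profile has individual full rank, and that each pair of players has a profile with pairwise full rank. Then every interior point of $\mathcal U$ is attainable. In particular, this holds in every game with known stage payoffs and perfect monitoring.*

For general $\Omega$, let $\mathcal E$ be the set of payoffs of profiles $(\sigma_i(\theta_i))_i$ that are a PPE in every state, for some common, known discount factor. We allow these profiles to use public randomization. With two players and perfect monitoring, they are the belief-free equilibria studied by Hörner and Lovo (2009).

**Corollary 2 (Incomplete information)** *If the rank condition holds, every interior point of $\operatorname{co}\mathcal E\subseteq\mathbb R^K$ is attainable.*

## A Appendix

We describe player $i$'s patience by his interest rate $s_i$, defined by $\delta_i=1/(1+s_i)$. For $\chi:Y\to\mathbb R$, we write $\mathbb E[\chi|a]=\sum_ym(y|a)\chi(y)$.

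### A.1 Lemmas

**Proof of Lemma 1.** By continuity, there is $\tau$ such that

$$\sum_\omega\big((w^\omega)'(\tau)-(w^\omega)'(0)\big)=\frac{p_0}{p_0+p_1}\,\kappa(w).$$

Let $\ell^\omega$ be the tangent to $w^\omega$ at $\tau$, and define

$$\Psi_0^\omega=(w^\omega-\ell^\omega)1_{[0,\tau]},\qquad\Psi_1^\omega=(w^\omega-\ell^\omega)1_{(\tau,\eta]},\qquad w_b^\omega=\ell^\omega+\Psi_b^\omega/p_b.$$

Each $\Psi_b^\omega$ is nonnegative, convex and continuously differentiable. Moreover, $\kappa(\Psi_b)=p_b\kappa(w)/(p_0+p_1)$, which gives part 2.

Fix $s$ and let $c=1_{\{s>\tau\}}$. At $s$, we have $\Psi_{1-c}^\omega=0$ and $w^\omega=\ell^\omega+\Psi_c^\omega$. The left side of part 1 equals $\ell^\omega+\Psi_c^\omega$ if $b=c$. Otherwise it equals $\ell^\omega+\frac{1-p_b}{p_c}\Psi_c^\omega$, and $1-p_b<p_c$. This gives part 1.

Finally, on either side of $\tau$, the function $w_b^\omega-w^\omega$ equals $w^\omega-\ell^\omega$ multiplied by either $1/p_b-1$ or $-1$. Both factors are at most $1/p$ in absolute value. Since $|(w^\omega-\ell^\omega)'|\le\kappa(w)$ and $|w^\omega-\ell^\omega|\le\eta\kappa(w)$, part 3 follows. ■

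For the next two lemmas, fix a nonempty compact set $V\subseteq\operatorname{int}Q$. The first is Blackwell's (1956) projection argument, applied to the vectors $x(y)$. Its conclusion holds for every signal, not only in expectation.

**Lemma 2** *There exist $\gamma,B,R>0$ such that, for all $v\in V$ and $z\in\mathbb R^K$, some $(\alpha,x)$ delivers $v$ and satisfies, for all $y$,*

$$\|x(y)\|\le B\quad\text{and}\quad\|z+x(y)\|\le\max\{R,\|z\|-\gamma\}.$$

**Proof.** Choose $\gamma>0$ so that $Q$ contains the closed $4\gamma$-neighborhood of $V$. For each unit vector $\lambda$, some $(\alpha^\lambda,x^\lambda)$ with $\lambda\cdot x^\lambda(y)\le0$ for all $y$ delivers a vector $v^\lambda$ with $\lambda\cdot v^\lambda\ge\max_{v\in V}\lambda\cdot v+3\gamma$.

For $v\in V$, let $x=x^\lambda+v-v^\lambda$. Then $(\alpha^\lambda,x)$ delivers $v$ and $\lambda\cdot x(y)\le-3\gamma$. Hence $\lambda'\cdot x(y)\le-2\gamma$ for all $y$, all $v\in V$ and all $\lambda'$ in some neighborhood of $\lambda$. Finitely many of these neighborhoods cover the unit sphere. Let $B\ge2\gamma$ bound the corresponding $\|x(y)\|$.

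Given $z$ and $v$, we can therefore deliver $v$ with $\|x(y)\|\le B$ and $z\cdot x(y)\le-2\gamma\|z\|$. If $\|z\|\ge B^2/(2\gamma)$, then $\|z\|\ge\gamma$ and

$$\|z+x(y)\|^2\le\|z\|^2-4\gamma\|z\|+B^2\le(\|z\|-\gamma)^2.$$

Otherwise, $\|z+x(y)\|\le R:=B+B^2/(2\gamma)$. ■

By approaching a moving target, we can also control two derivatives with respect to the interest rate.

**Lemma 3** *For all $E\ge R$ and $F>0$, there exists $L\in\mathbb N$ with the following property. Let $v\in V$, and let $P_0$ be a smooth $\mathbb R^K$-valued function on an interval $[0,\eta_0]$ with*

$$\|P_0(0)\|\le E,\qquad\|P_0'(0)\|\le FL,\qquad\|P_0''(0)\|\le FL.$$

*For $t=1,\dots,L$, one can choose, as a function of $y_1,\dots,y_{t-1}$, a pair $(\alpha_t,x_t)$ that delivers $v$ and has $\max_y\|x_t(y)\|\le B$, so that the functions*

$$P_t(s)=(1+s)\big(P_{t-1}(s)+x_t(y_t)\big)$$

*satisfy, for every sequence of signals,*

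$$\|P_L(0)\|\le R,\qquad\|P_L'(0)\|\le EL,\qquad P_L''(0)\ge1\text{ in every coordinate}.$$

**Proof.** Let $\mathbf 1=(1,\dots,1)\in\mathbb R^K$ and $\beta=\gamma/(8\pi\sqrt{|K|})$. For $L\ge2$, define the targets

$$r_t=\beta L\sin(2\pi t/L)\,\mathbf 1-\frac2L\sin^2(\pi t/L)\,P_0'(0),\qquad t=0,\dots,L.$$

Then $r_0=r_L=0$ and $\sum_{t=1}^Lr_t=-P_0'(0)$. For large $L$, we also have $\|r_t-r_{t-1}\|\le\gamma/4+2\pi F/L\le\gamma/2$.

In period $t$, use Lemma 2 with $z=P_{t-1}(0)-r_t$. The errors $e_t=P_t(0)-r_t$ satisfy $\|e_t\|\le\max\{R,\|e_{t-1}\|-\gamma/2\}$. Thus $\|e_t\|\le E$ for all $t$, and $\|P_L(0)\|=\|e_L\|\le R$ once $L\ge2E/\gamma$.

Differentiating the recursion gives

$$P_t'(0)=P_{t-1}'(0)+P_t(0),\qquad P_t''(0)=P_{t-1}''(0)+2P_{t-1}'(0).$$

Hence $P_L'(0)=\sum_{t=1}^Le_t$, which has norm at most $EL$. Furthermore,

$$\begin{aligned}P_L''(0)&=P_0''(0)+2LP_0'(0)+2\sum_{t=1}^L(L-t)(r_t+e_t)\\&=2\beta L\sum_{t=1}^L(L-t)\sin(2\pi t/L)\,\mathbf 1+O(L^2),\end{aligned}$$

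where the implied constant depends only on $E$ and $F$. Since $\int_0^1(1-q)\sin(2\pi q)\,dq=1/(2\pi)$, every coordinate of $P_L''(0)$ equals $(\beta/\pi+o(1))L^3$, uniformly in $v$, $P_0$ and the signals. This exceeds 1 for large $L$. ■

When one player, the *speaker*, answers a question, his action affects the payoffs and incentives of the others. The next lemma neutralizes these effects. For speaker $i$, let $a^0=(a_i^0,a_{-i})$ and $a^1=(a_i^1,a_{-i})$ be the profiles given by the rank condition. We suppress their dependence on $i$.

**Lemma 4** *Suppose that the rank condition holds. There exist $M\in\mathbb N$ and $\eta_0>0$ such that, for each speaker $i$, there are public strategies $f^0,f^1$ of player $i$ for periods $0,\dots,M$, and smooth functions $\Pi(\mathbf y;\cdot):[0,\eta_0]\to\mathbb R^K$ for $\mathbf y\in Y^{M+1}$, with the following properties. For any $\omega$ and $s_1,\dots,s_n\in(0,\eta_0]$, consider the game in which each player $j$ receives*

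$$\sum_{t=0}^M\delta_j^tu_j^\omega(a_t)+\Pi_j^\omega(\mathbf y;s_j).$$

1. *For each $b\in\{0,1\}$, the strategy $f^b$ starts with $a_i^b$. The profile in which $i$ plays $f^b$ and the others always play $a_{-i}$ is a PPE that gives every player zero.*
2. *Against $a_{-i}$, the speaker obtains at most $-1$ if he starts with an action other than $a_i^0$ and $a_i^1$.*

**Proof.** Fix $i$ and $\omega$, and drop $\omega$ from the notation. Each constant below is chosen to work for all of the finitely many speakers, players and states.

For $t=1,\dots,M$, the strategy $f^b$ plays $a_i^1$ with probability $\varepsilon_t^b$ and $a_i^0$ otherwise. Here $(\varepsilon_t^0,\varepsilon_t^1)$ is $(0,\varepsilon)$ for odd $t$ and $(\varepsilon,0)$ for even $t$, with $\varepsilon$ specified below.

By individual full rank, there is $\chi:Y\to\mathbb R$ such that $u_i(a_i',a_{-i})+\mathbb E[\chi|a_i',a_{-i}]$ is $0$ for $a_i'\in\{a_i^0,a_i^1\}$ and $-1$ otherwise. Setting $\Pi_i=\sum_{t=0}^M\delta_i^t\chi(y_t)$ gives all the claims about the speaker.

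Now let $j\ne i$. By individual full rank at $a^b$, there is $\chi^b:Y\to\mathbb R$ such that

$$u_j(a_j',a_{-j}^b)+\mathbb E[\chi^b|a_j',a_{-j}^b]=-1_{\{a_j'\ne a_j\}}\quad\text{for all }a_j'\in A_j.\tag{2}$$

Choose $\psi:Y\to\mathbb R$ with $\mathbb E[\psi|a^0]=0$ and $\mathbb E[\psi|a^1]=1$, and let $d=u_j(a^1)+\mathbb E[\chi^0|a^1]$.

Suppose that, in a single period, player $j$ receives $u_j+\chi^0(y)+\xi\psi(y)$. Suppose also that the speaker plays $a_i^1$ with probability $q$ and $a_i^0$ otherwise, and that the remaining players follow $a_{-i}$. Then $a_j$ yields $q(d+\xi)$. By (2), it is the unique best reply when $q=\xi=0$. Fix $\varepsilon\in(0,1)$ so that it remains a best reply whenever $q\le\varepsilon$ and $|\xi|\le\varepsilon$.

Writing $\delta=\delta_j$, define

$$\xi=\frac{(\chi^1(y_0)-\chi^0(y_0))/\varepsilon-d\sum_{t=1}^M(-1)^{t+1}\delta^t}{\sum_{t=1}^M\delta^t},\qquad\Gamma^b=\sum_{t=1}^M\delta^t\varepsilon_t^b\big(d+(-1)^{t+1}\xi\big).$$

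Since $\varepsilon_t^1-\varepsilon_t^0=(-1)^{t+1}\varepsilon$, we have

$$\Gamma^1-\Gamma^0=\chi^1(y_0)-\chi^0(y_0).\tag{3}$$

The alternating sum in $\xi$ lies in $[0,1]$, and the denominator is at least $M/2$ when $\delta^M\ge1/2$. We can thus take $M$ large, and then $\eta_0$ small, so that $|\xi|\le\varepsilon$ for all $y_0$ and $s_j\in[0,\eta_0]$. Set

$$\Pi_j=\chi^0(y_0)-\Gamma^0+\sum_{t=1}^M\delta^t\big(\chi^0(y_t)+(-1)^{t+1}\xi\psi(y_t)\big).$$

This function is smooth in $s_j$ and does not depend on $b$.

In a period $t\ge1$, player $j$'s action affects only the period-$t$ terms, so $a_j$ is optimal. Given $y_0$, his expected payoff excluding the period-0 stage payoff is then $\chi^0(y_0)-\Gamma^0+\Gamma^b$. By (3), this equals $\chi^b(y_0)$. By (2), $a_j$ is therefore optimal in period 0 and yields zero. ■

The last lemma is the usual bound of Fudenberg and Levine (1994).

**Lemma 5** $\mathcal E\subseteq Q$.

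**Proof.** Fix a common discount factor $\delta$ for which the corresponding subset $\mathcal E_\delta$ of $\mathcal E$ is nonempty. Fix a unit vector $\lambda$ and $\zeta>0$, and let $k^*=\sup_{v\in\mathcal E_\delta}\lambda\cdot v<\infty$. Conditioning on the first public draw if necessary, we find an equilibrium with first-period actions $\alpha$, continuation payoffs $w(y)\in\mathcal E_\delta$, and a payoff $v$ with $\lambda\cdot v\ge k^*-\zeta$.

Let $x(y)=\frac\delta{1-\delta}(w(y)-v-\zeta\lambda)$. Then $\lambda\cdot x(y)\le0$ for all $y$, and $(\alpha,x)$ delivers $v-\frac\delta{1-\delta}\zeta\lambda$. Letting $\zeta\to0$ gives $k(\lambda)\ge k^*$. ■

### A.2 Proof of Theorem 1

An attainable vector belongs to $\mathcal E$, as is seen by taking equal discount factors. The converse part thus follows from Lemma 5.

For the direct part, fix a nonempty compact $V\subseteq\operatorname{int}Q$. A *promise* is a function $W:[0,\eta]\to\mathbb R^K$. Given $v\in V$, it stands for the continuation payoffs $v_j^\omega+(1-\delta_j)W_j^\omega(s_j)$. The whole function $W$ will be public, although only player $j$ knows the point at which his coordinates are evaluated. We proceed in five steps.

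(I) *Choice of the constants and of the set of promises.*

Take $\gamma,B,R$ from Lemma 2, and $M,\eta_0,\Pi$ from Lemma 4. For each speaker, let

$$Y_0=\{y:m(y|a^0)>m(y|a^1)\},\qquad Y_1=Y\setminus Y_0,\qquad p_b=m(Y_b|a^b).$$

Since $m(\cdot|a^0)\ne m(\cdot|a^1)$, we have $p_0+p_1>1$. Let $p>0$ be the smallest $p_b$ over all speakers and all $b$. Let $\rho<1$ be the largest value, over speakers, of

$$1-\frac1n\Big(1-\frac1{p_0+p_1}\Big).$$

For each speaker, $\mathbf y\in Y^{M+1}$ and $v\in V$, define on $[0,\eta_0]$

$$H(s)=\Pi(\mathbf y;s)+v\sum_{t=0}^M(1+s)^{-t}.$$

These functions and their first three derivatives are uniformly bounded. Let $E=R+\sqrt{|K|}+\sup\|H(0)\|$. For $L\in\mathbb N$, consider all functions of the form

$$P_0(s)=(1+s)^{M+1}\big(c_0+c_1s+H(s)\big),\qquad\|c_0\|\le R+\sqrt{|K|},\quad\|c_1\|\le EL+\sqrt{|K|}/p.\tag{4}$$

They satisfy $\|P_0(0)\|\le E$. They also satisfy $\|P_0'(0)\|,\|P_0''(0)\|\le FL$ for some $F$ independent of $L$. Fix $L$ as given by Lemma 3 for these $E$ and $F$, and let $T=M+1+L$.

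The functions $P_L$ that Lemma 3 produces from (4) have the form

$$P_L(s)=(1+s)^LP_0(s)+\sum_{t=1}^L(1+s)^{L+1-t}x_t(y_t).$$

So there is $\Lambda>0$ that bounds, on $[0,\eta_0]$, the absolute values of the second and third derivatives of all their coordinates. No constant so far depends on $\eta$. Choose $\eta>0$ such that

$$\eta\le\min\{\eta_0,p,1/\Lambda\}\quad\text{and}\quad(1+\eta)^T(1+T\eta)\rho+|K|\Lambda\eta\le1,\tag{5}$$

and set $\delta^*=1/(1+\eta)$.

Let $\mathcal W$ be the set of promises whose coordinates are convex and continuously differentiable, and which satisfy

$$\|W(0)\|\le R,\qquad\|W'(0)\|\le EL,\qquad\kappa(W):=\sum_{j\in N}\kappa(W_j)\le1.$$

This set is uniformly bounded and contains the zero function.

(II) *Construction of a block of $T$ periods, given $v\in V$ and $W\in\mathcal W$.*

The speaker $i$ is the first player with the largest $\kappa(W_i)$. Apply Lemma 1 to the family $W_i$ to obtain $\tau$, $w_0$ and $w_1$. In periods $0,\dots,M$, the speaker plays $f^b$ with $b=1_{\{s_i>\tau\}}$, and the others play $a_{-i}$.

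Let $\hat W_i=w_0$ if $y_0\in Y_0$ and $\hat W_i=w_1$ if $y_0\in Y_1$. Let $\hat W_j=W_j$ for $j\ne i$. The promise after period $M$ is

$$G_0(s)=(1+s)^{M+1}\big(\hat W(s)+H(s)\big).$$

Write $\hat W(s)=c_0+c_1s+\Phi(s)$ with $\Phi(0)=\Phi'(0)=0$. By part 3 of Lemma 1 and $\eta\le p$, the vectors $c_0$ and $c_1$ satisfy the bounds in (4). Thus $G_0=(1+s)^{M+1}\Phi+P_0$, with $P_0$ as in (4).

Number the remaining periods and their signals $t=1,\dots,L$. In period $t$, the players play the $\alpha_t$ that Lemma 3 prescribes for $P_0$. The promise is updated by

$$G_t(s)=(1+s)\big(G_{t-1}(s)+x_t(y_t)\big).$$

The promise for the next block is

$$W^+=G_L=(1+s)^T\Phi+P_L.\tag{6}$$

It depends only on $v$, $W$ and the signals. Each player's actions depend only on these and on his own $(\theta_j,s_j)$.

(III) *For all $\omega$ and $s_1,\dots,s_n\in(0,\eta]$, this play is a PPE of the $T$-period game with payoffs*

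$$\sum_{t=0}^{T-1}\delta_j^t\big(u_j^\omega(a_t)-v_j^\omega\big)+\delta_j^T(W^+)_j^\omega(s_j),$$

*and it gives player $j$ the payoff $W_j^\omega(s_j)$.*

In each of the last $L$ periods,

$$u_j^\omega-v_j^\omega+\delta_j(G_t)_j^\omega(s_j)=(G_{t-1})_j^\omega(s_j)+\big(u_j^\omega+(x_t)_j^\omega(y_t)-v_j^\omega\big).$$

By (1), the last term has nonpositive expectation under every action of player $j$, and zero expectation under his prescribed actions. By backward induction, play in these periods is optimal and has value $(G_0)_j^\omega(s_j)$.

The first $M+1$ periods therefore form the game of Lemma 4, with $\hat W_j^\omega(s_j)$ added to player $j$'s payoff. For $j\ne i$, the added term is the constant $W_j^\omega(s_j)$. So Lemma 4 gives the claim for $j$, whichever $f^b$ the speaker uses.

For the speaker, the added term depends only on $y_0$ and matters only in period 0. If he starts with $a_i^b$, his best payoff is

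$$p_bw_b^\omega(s_i)+(1-p_b)w_{1-b}^\omega(s_i).$$

By part 1 of Lemma 1, this is at most $W_i^\omega(s_i)$, with equality for the prescribed $b$. By part 2 of Lemma 4 and part 3 of Lemma 1, any other first action gives him at most $-1+W_i^\omega(s_i)+\eta/p\le W_i^\omega(s_i)$.

(IV) *$W^+\in\mathcal W$ after every sequence of signals.*

By (6), $W^+$ and $P_L$ have the same value and derivative at 0. Lemma 3 then gives $\|W^+(0)\|\le R$ and $\|(W^+)'(0)\|\le EL$.

Each coordinate $\phi$ of $\Phi$ is nonnegative, nondecreasing and convex, and so is $(1+s)^T$. Hence their product is convex. Each coordinate of $P_L''$ is at least $1-\Lambda\eta\ge0$ on $[0,\eta]$. Thus the coordinates of $W^+$ are convex and continuously differentiable.

The speaker accounts for at least a fraction $1/n$ of $\kappa(W)$. Part 2 of Lemma 1 therefore gives $\kappa(\Phi)=\kappa(\hat W)\le\rho$. Since $\phi(\eta)\le\eta\phi'(\eta)$, the derivative of $(1+s)^T\phi(s)$ at $\eta$ is at most $(1+\eta)^T(1+T\eta)\phi'(\eta)$. Its derivative at 0 is zero. Summing over coordinates and using (5),

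$$\kappa(W^+)\le(1+\eta)^T(1+T\eta)\rho+|K|\Lambda\eta\le1.$$

(V) *Every $v\in V$ is attainable above $\delta^*$.*

Start from $W=0$ and repeat the blocks, which is possible by (IV). At each history, a player's action depends on his discount factor through at most one threshold, so it is measurable.

Fix $\omega$, $\delta\in[\delta^*,1)^n$ and $j$. For a public history $h$, let $S(h)$ be player $j$'s value, discounted to the current period, of the remainder of the current block game. The function $S$ is bounded. By (III), it equals the current promise at the start of each block. Hence, again by (III), at every $h$,

$$S(h)=\max_{a_j}\Big\{u_j^\omega(a_j,\alpha_{-j})-v_j^\omega+\delta_j\sum_ym(y|a_j,\alpha_{-j})S(h,y)\Big\},$$

where $\alpha_{-j}$ is the others' prescribed action at $h$. The actions prescribed to $j$ attain the maximum.

Iterating this equation shows that no strategy yields more than $v_j^\omega+(1-\delta_j)S(h)$ after $h$, and that the prescribed strategy yields exactly this amount. The profile is thus a PPE. Since $S=0$ at the empty history, player $j$'s payoff is $v_j^\omega$. ■

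### A.3 Proof of Corollaries 1 and 2

By Lemma 5 and the convexity of $Q$, we have $\operatorname{int}(\operatorname{co}\mathcal E)\subseteq\operatorname{int}Q$. So Theorem 1 gives Corollary 2.

Under the hypotheses of Corollary 1, the rank condition holds. Moreover, by Theorem 6.2 of Fudenberg, Levine, and Maskin (1994), every interior point of $\mathcal U$ is a PPE payoff for all sufficiently high common discount factors. Thus $\operatorname{int}\mathcal U\subseteq\mathcal E$, and Corollary 2 applies. Under perfect monitoring, every pure profile has both individual and pairwise full rank. ■

## B Private discounting and finite automata

In this section stage payoffs are known. A *finite automaton* consists of a finite set of states, an initial state, a mixed action for each state, and a transition function from states and signals to states. Carmona and Sabourian (2021, Theorem 4) show that, with perfect monitoring, full dimensionality and a high, known discount factor, equilibria in finite automata approximate every point of $\mathcal U$.

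Following Cavounidis et al. (2025), a mixed profile $\alpha$ satisfies *myopic indifference* if $u_i(a_i,\alpha_{-i})=u_i(\alpha)$ for all $i$ and all $a_i$ with $\alpha_i(a_i)>0$. Let $\underline v_i^{MI}$ be the minimum of $\max_{a_i}u_i(a_i,\alpha_{-i})$ over such profiles. The next result extends their power series argument to strategies that vary with a player's own discount factor.

**Theorem 2** *Let $\sigma$ be an ex post equilibrium on $I$ in which each $\sigma_i(\delta_i)$ is a finite automaton, whose size may depend on $\delta_i$. Then, for Lebesgue almost every $\delta\in I^n$, play satisfies myopic indifference after every history, and each player $i$ obtains at least $\underline v_i^{MI}$.*

**Proof.** Fix $i$ and $\delta_{-i}$. Take a public history $h$ and two pure finite automata of player $i$. Against the others' continuation strategies after $h$, the difference between their unnormalized payoffs is a power series in $\delta_i$ with bounded coefficients. If its constant term is nonzero, it has at most countably many zeros in $(0,1)$. There are countably many histories and, up to relabeling, countably many pure finite automata. Hence the set $Z$ of all these zeros is countable.

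Let $\delta_i\in I\setminus Z$, and suppose that $\sigma_i(\delta_i)$ gives positive probability to $a_i$ and $a_i'$ at $h$. For each state of $\sigma_i(\delta_i)$, select an action in the support at that state. Consider the two continuation strategies that start with $a_i$ and $a_i'$, respectively, and then follow the transitions of $\sigma_i(\delta_i)$ while playing the selected actions.

Both are pure finite automata. Both use only optimal actions at every history, so both are best replies. Since $\delta_i\notin Z$, the constant term of their payoff difference vanishes. That is, $a_i$ and $a_i'$ give the same expected stage payoff at $h$.

The set of $\delta$ at which player $i$ violates myopic indifference after some history is Borel, and its sections in $\delta_i$ are countable. By Fubini's theorem, it is null. Outside the union of these $n$ null sets, player $i$ secures $\underline v_i^{MI}$ by playing a stage-game best reply after every history. ■

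For example, consider the following game with perfect monitoring.

| | Left | Right |
|---|---|---|
| **Top** | 1, 2 | 0, 3 |
| **Bottom** | 0, 0 | 1, 1 |

The minmax payoffs are $(1/2,1)$, and $(3/4,2)$ is an interior point of $\mathcal U$. It is therefore attainable. However, Right is strictly dominant, so myopic indifference forces player 2 to play a pure action. Hence $\underline v_1^{MI}=1$, and every ex post equilibrium in finite automata gives player 1 a payoff of 1 at almost every $\delta$.

## C Private discounting and belief-free equilibria under private monitoring

The questions in the proof of Theorem 1 adapt to the public history. We now show that cooperation disappears when each player's behavior must be optimal whatever his opponents have observed.

**The game.** Stage payoffs are known. Each of the $n$ players has two actions, $C$ and $D$, and $D$ is strictly dominant. After each period, player $i$ observes a private signal from a finite set. The joint distribution of the signals given the actions is arbitrary. Strategies map private histories, made of own actions and signals, into mixed actions.

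**Belief-free equilibrium.** As in Ely, Hörner, and Olszewski (2005), a profile $f$ is *belief-free in private histories* at $\delta$ if the following holds for every $i$ and all private histories $h_1,\dots,h_n$ of equal length, whether or not they can occur together: the continuation $f_i|h_i$ is a best reply to $f_{-i}|h_{-i}$ at discount factor $\delta_i$. With a high, known discount factor and almost perfect monitoring, such profiles sustain almost full cooperation in the prisoner's dilemma (Piccione (2002), Ely and Välimäki (2002)).

**Theorem 3** *Let $I\subseteq(0,1)$ be a nondegenerate interval, and let the strategies $\sigma_i(\delta_i)$ be Borel measurable in $\delta_i\in I$. Suppose that $(\sigma_i(\delta_i))_i$ is belief-free in private histories at every $\delta\in I^n$. Then, for almost every $\delta\in I^n$, all players play $D$ after every history.*

### C.1 A preliminary result

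The following is a standard estimate for analytic functions.

**Lemma 6** *Let $\bar\delta\in(0,1)$ and $0<g\le B$. There exist $J\in\mathbb N$ and $c>0$ with the following property. If $F$ is a power series whose coefficients are bounded in absolute value by $B$, $|F(0)|\ge g$ and $0<\varepsilon<c$, then $\{z\in[0,\bar\delta]:|F(z)|\le\varepsilon\}$ is covered by $J$ intervals of length $2(\varepsilon/c)^{1/J}$.*

**Proof.** Fix $\bar\delta<r<r'<1$. On the disk $|z|\le r'$, we have $|F|\le B/(1-r')$. By Jensen's formula, the zeros $z_1,\dots,z_l$ of $F$ in $|z|\le r$, counted with multiplicity, number at most some $J\ge1$ independent of $F$.

Write $F(z)=F_1(z)\prod_k(z-z_k)$. Then $|F_1(0)|\ge g$. By the maximum principle, $|F_1|\le B_1:=B(1-r')^{-1}(r'-r)^{-J}$ on $|z|\le r'$. The function $\log(B_1/|F_1|)$ is nonnegative and harmonic on $|z|<r$, and it is at most $\log(B_1/g)$ at 0. Harnack's inequality gives $c>0$, independent of $F$, such that $|F_1|\ge c$ on $|z|\le\bar\delta$.

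For such $z$, the inequality $|F(z)|\le\varepsilon<c$ implies that $l\ge1$ and that $|z-z_k|\le(\varepsilon/c)^{1/J}$ for some $k$. ■

### C.2 Proof of Theorem 3

We may assume that $I$ is compact, with maximum $\bar\delta<1$. Let $g>0$ be the smallest gain from playing $D$ instead of $C$, and let $B=2\max_{i,a}|u_i(a)|$.

Let $\mathcal A_t^i(\delta_i)$ be the set of actions that $\sigma_i(\delta_i)$ plays with positive probability in period $t$ after some history. Let $E_t^i=\{\delta_i:\mathcal A_t^i(\delta_i)=\{C,D\}\}$. In steps (I) to (III), we fix $i$ and $\delta_{-i}$ and drop the index $i$. Let $X_t(\delta)$ be $C$ if $C\in\mathcal A_t(\delta)$, and $D$ otherwise. The sets $E_t$ and the functions $X_t$ are Borel.

(I) *For type $\delta$, every deterministic sequence of actions $a_k\in\mathcal A_k(\delta)$, $k\ge t$, is a best reply after all period-$t$ histories of the opponents.*

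This is the exchangeability property of Ely, Hörner, and Olszewski (2005). Let $S(h_{-i})$ be player $i$'s best-reply value. By belief-freeness, playing $a$ and then returning to his own strategy yields the expectation of $(1-\delta)u_i+\delta S(h_{-i}')$, where $h_{-i}'$ is the opponents' next history.

This expectation is at most $S(h_{-i})$. Its average under $\sigma_i(\delta)(h_i)$ equals $S(h_{-i})$, for every $h_i$ of the same length. So it equals $S(h_{-i})$ for every $a\in\mathcal A_t(\delta)$. Iterating this equality proves the claim.

(II) *There exist $J,\nu\in\mathbb N$ such that, for all $t$ and all $k\ge1$, the types in $E_t$ that share a given word $(X_{t+1},\dots,X_{t+\nu k})$ lie in at most $2J$ cells of the partition of $I$ into $2^k$ equal intervals.*

Fix period-$t$ histories for the opponents. For $\delta\in E_t$, let $F_\delta(z)$ be the unnormalized payoff difference, at discount factor $z$, between the sequences

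$$(D,X_{t+1}(\delta),X_{t+2}(\delta),\dots)\quad\text{and}\quad(C,X_{t+1}(\delta),X_{t+2}(\delta),\dots).$$

Its coefficients are bounded by $B$, and $F_\delta(0)\ge g$. By (I), $F_\delta(\delta)=0$.

If $\delta,\delta'\in E_t$ share the word, then $F_\delta$ and $F_{\delta'}$ have the same coefficients up to degree $\nu k$. Hence

$$|F_\delta(\delta')|=|F_\delta(\delta')-F_{\delta'}(\delta')|\le\frac{2B\bar\delta^{\nu k+1}}{1-\bar\delta}.$$

Apply Lemma 6 to $F_\delta$. If $\nu$ is large, then for every $k\ge1$ the resulting intervals are shorter than a cell, so each meets at most two cells.

(III) *If $\delta$ is uniformly distributed on $I$, then $\frac1M\sum_{t<M}\mathbb P(E_t)\to0$ as $M\to\infty$.*

We use an entropy argument similar to the lower bound for priority encoding in Albanese et al. (1996). Let $\mathsf H$ denote Shannon entropy, with logarithms in base 2. Let $Z_k$ be the cell containing $\delta$ in the partition into $2^k$ intervals, and let $X_t^l=(X_{t+1},\dots,X_{t+l})$.

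Given $Z_k$, the variable $Z_{2k}$ is uniform on $2^k$ values. By (II), it takes at most $2J$ values given $X_t^{2\nu k}$ and the event $E_t$. Conditioning on the indicator of $E_t$, we obtain

$$\mathsf H(Z_{2k}|X_t^{2\nu k},Z_k)\le1+\log(2J)+(1-\mathbb P(E_t))k.$$

Since $Z_{2k}$ determines $Z_k$, the symmetry of conditional mutual information gives

$$\mathsf H(X_t^{2\nu k}|Z_k)-\mathsf H(X_t^{2\nu k}|Z_{2k})\ge\mathbb P(E_t)k-\log(4J).\tag{7}$$

By subadditivity,

$$\mathsf H(X_t^{4\nu k}|Z_{2k})\le\mathsf H(X_t^{2\nu k}|Z_{2k})+\mathsf H(X_{t+2\nu k}^{2\nu k}|Z_{2k}).\tag{8}$$

Let $q=\limsup_M\frac1M\sum_{t<M}\mathbb P(E_t)$. Choose a subsequence of values of $M$ along which this limit is attained and, for every $k$, the average over $t<M$ of $\mathsf H(X_t^{2\nu k}|Z_k)/(2\nu k)$ converges. Call its limit $h(k)$. As each $X_t$ is binary, $h(k)\in[0,1]$.

A fixed shift in $t$ changes the average of a bounded sequence by $o(1)$. So (7) and (8) imply

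$$h(k)\ge h(2k)+\frac q{2\nu}-\frac{\log(4J)}{2\nu k}.$$

Summing over $k=1,2,4,\dots,2^{r-1}$ yields $1\ge rq/(2\nu)-\log(4J)/\nu$ for every $r$. Hence $q=0$.

(IV) *For almost every $\delta\in I^n$, $\mathcal A_t^i(\delta_i)=\{D\}$ for all $i$ and $t$.*

Call period $t$ *quiet* if $\mathcal A_t^i(\delta_i)$ is a singleton for every $i$. By (III), applied to each player, and Fatou's lemma, the periods that are not quiet have lower density zero for almost every $\delta$. Fix such a $\delta$, and choose $T$ with $B\bar\delta^{T+1}/(1-\bar\delta)<g$. There are arbitrarily late runs of $T$ consecutive quiet periods.

Suppose that periods $t+1,\dots,t+T$ are quiet and that $C\in\mathcal A_t^i(\delta_i)$. By (I), the sequence $(C,X_{t+1},X_{t+2},\dots)$ is a best reply for player $i$. Replacing its first action by $D$ gains at least $g$ in period $t$. It changes no payoff in the next $T$ periods, since actions there do not depend on histories. It loses less than $g$, in present value, afterwards. This is a contradiction.

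Thus every player plays only $D$ in period $t$. In particular, periods $t,\dots,t+T-1$ are quiet, and the argument can be repeated back to period 0. Since the runs occur arbitrarily late, the claim holds for every $t$. ■
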